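# Estimated Target Variances Can Make Gaussian Process Q-learning Diverge: Sharp Exponents for Near-Matérn Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Heteroscedastic Gaussian process Q-learning (HGPQ) weights each Bellman target by an estimate of its variance. Its known uniform error bound is polynomially slower than the rate for a constant variance and independent data. We show that estimating the variances can account for this whole loss. Our examples have one time step, independent uniform state–input pairs in dimension $d$, noise of constant variance and fixed hyperparameters. Their kernel is not Matérn, but its spectral density is within a factor arbitrarily close to one of the Matérn-$\nu$ density. For variances assigned before the reward is seen, the exponent of the known bound is attained under every regularisation schedule $n^\zeta$. Without a schedule the uniform error can be unbounded when $d>2\nu$, although the variances converge to the true one. We also analyse HGPQ's own leave-one-out estimator, run for a fixed number of rounds with a floor on the residuals. Under suitably skewed noise, and for $d>2\nu$ with $d\ne4\nu$, its uniform error along $n=2^l$ is of order $n^{-(4\nu-d)/(4\nu+2d)}$ up to logarithms. It therefore diverges when $d>4\nu$, on data for which a constant variance converges.

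## 1 Introduction

A controller that learns from expensive experiments should rely most on the least noisy ones. The noise is seldom known, so the weights are computed from the data that they then weight. HGPQ (Bloor et al., 2026) follows this plan. It regresses Bellman targets with a Gaussian process (GP), gives each target its own variance, and estimates these variances with a second GP.

Bloor et al. bound the uniform error of the posterior mean when each variance is assigned before the outcome of its transition. For the Matérn-5/2 kernel their bound tends to zero only for $d\le3$, unless all variances are inflated by a schedule. Even the best schedule leaves it polynomially slower than the rate for a constant variance and independent data. One might blame the proof, or adaptive exploration, because in linear regression well-estimated weights cost nothing to first order (Carroll, 1982).

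We show that the weights alone can cause the loss. In outline, a GP resolves $D$ cells and estimates each with an error $\varepsilon$. A relative error $\delta$ in the weights, correlated with the noise of a cell, biases that cell by about $\delta\varepsilon$. Some kernels draw on all cells with coefficients of size $D^{-1/2}$, and these biases can then add up to $\delta\varepsilon\sqrt D$. Our contributions, for one-step problems with uniform exploration and fixed hyperparameters, are:

- **Lower bound.** The exact worst-case error exponent, over kernels with spectral density comparable to Matérn, for variances assigned on collection. It is given for each schedule and each accuracy of the variances, and it shows that the bound of Bloor et al. is sharp.
- **Counterexample.** Matching exponents for HGPQ's leave-one-out estimator on a family of homoscedastic noise laws. The estimated variances are consistent, yet the posterior mean can diverge when $d>4\nu$.
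- **Kernel.** One explicit isotropic kernel, arbitrarily close to Matérn, that attains both lower bounds.

**Related work.** Variance-weighted regression in reinforcement learning relies on weights chosen from the past (Zhou et al., 2021). Its confidence widths contain the square root of the information gain, which is absent when the design is independent of the noise (Vakili et al., 2021a,b). Whitehouse et al. (2023) reduce this term with a growing regulariser. The closest lower bounds are those of Lattimore (2023) and Hu and Simchi-Levi (2026). The latter choose the points adaptively, for the sum of a linear and a periodic Sobolev kernel, and show that the error can exceed the posterior standard deviation by this factor. Our points are independent and uniform, our kernel is close to Matérn, and the error itself diverges.

Two of our ingredients have precedents. Maran and Szepesvári (2026) show that a non-monotone spectrum can make the Lebesgue constant of kernel ridge regression as large as the square root of the effective dimension, which amplifies misspecification. Lemma 5 is a version of this effect, built from an oscillating multiplier in the manner of Hirschman (1959) and Wainger (1965). Carroll and Cline (1988) show that estimated weights bias least squares under asymmetric noise. What is new here is that a vanishing bias of this kind destroys uniform consistency in a well-specified model, and the exact exponents at which it does so.

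## 2 Problem setting and Gaussian processes

**One-step MDPs.** In episode $i$ the state and the input are drawn uniformly, so the pairs $z_i$ are independent and uniform on $\mathcal Z=[-\frac12,\frac12]^d$. The reward is $y_i=Q(z_i)+\eta_i\in[0,1]$. Given the pairs, the $\eta_i$ are independent and centred, with laws that depend only on $z_i$. With one time step, $y_i$ is the Bellman target and $Q$ is the optimal Q-function. Such a problem is also the last step of an MDP of any horizon with uniform transitions and no earlier rewards.

**Gaussian process regression.** Let $\kappa$ be a kernel with reproducing kernel Hilbert space (RKHS) $\mathcal H_\kappa$ on $\mathcal Z$, and let $Q\in\mathcal H_\kappa$. After $n$ episodes target $i$ has variance $\chi\lambda_i$, where $\chi=n^\zeta$ is the schedule and $\zeta\in[0,1)$. Fix a reference level $\lambda>0$ and write $\lambda_i=\lambda/(1+a_i)$. The posterior mean is

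$$\mu^a=\arg\min_{u\in\mathcal H_\kappa}\ \chi\lambda\|u\|_\kappa^2+\sum_{i\le n}(1+a_i)\,(y_i-u(z_i))^2 .$$

Thus $\mu^0$ is the posterior mean with a constant variance.

**Kernels.** For $\nu>0$ put

$$s=\nu+\frac d2,\qquad \theta=\frac{\nu}{2\nu+d},\qquad \psi=\frac d{2\nu+d}.$$

Let $\mathcal K_\nu$ contain the stationary kernels $\kappa(z,z')=(2\pi)^{-d}\int e^{i\omega\cdot(z-z')}S(\omega)\,d\omega$ whose spectral density $S$ lies between two positive multiples of $(1+|\omega|^2)^{-s}$. All of them have the Sobolev space $H^s(\mathcal Z)$ as RKHS. The class contains the Matérn-$\nu$ kernel, whose density we call $S_\nu$.

**The known bound.** The rate corollary to Theorem 1 of Bloor et al. depends on an approximation exponent $q$ and a complexity exponent. On $\mathcal K_\nu$ its hypotheses hold with $q=\nu$ and complexity $\psi$ (Appendix A.6). For variances assigned on collection, it then bounds the uniform error by $n^{-\xi(\zeta)}$ up to logarithms, where

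$$\xi(\zeta)=(1-\zeta)\theta-\tfrac12\max\{0,(1-\zeta)\psi-\zeta\}.\tag{1}$$

Their Matérn-5/2 rates use $q=1$. Taking $q=5/2$ is a routine improvement that extends convergence without a schedule to $d\le4$. We ask whether (1) can be improved further.

## 3 Target variances and the hard instance

### 3.1 Variances assigned on collection

A rule is *predictable* if $a_i$ is a function of $z_i$ and the earlier episodes. It has *accuracy* $\alpha$ if $|a_i|\le\frac12 i^{-\alpha}$ for all $i$. For $\alpha\ge0$, every such rule is admitted by the theorem of Bloor et al.

### 3.2 Variances re-estimated from residuals

HGPQ uses the log-residual scheme of Kersting et al. (2007) with leave-one-out residuals. Fix a second kernel $\kappa'\in\mathcal K_\nu$, a noise level $\lambda'>0$ and bounds $0<\lambda_-<\lambda<\lambda_+$, and let $\zeta=0$.

> **Algorithm 1.** Start from $\lambda_i=\lambda$ and repeat for a fixed positive number of rounds:
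> 1. With the current variances, compute the leave-one-out residuals $e_i$ and the leave-one-out posterior variances $\sigma_{-i}^2$ at $z_i$.
> 2. Fit a GP with kernel $\kappa'$ and noise variance $\lambda'$ to the values $L_i=\log\max\{e_i^2,2^{-12}\}$, and call its posterior mean $\hat m$.
> 3. Set $\lambda_i$ to $\exp(\hat m(z_i)+1.27)-\sigma_{-i}^2$, clipped to $[\lambda_-,\lambda_+]$.
>
> Return $\mu^a$ for the final variances.

This is the update of Bloor et al. with fixed hyperparameters, unstandardised targets and the true variance as its starting level. The floor $2^{-12}$ is our addition. In our examples it is inactive in the first round, with probability tending to one.

### 3.3 Kernel and noise

**An oscillating spectrum.** For $\varrho\in(0,\frac12)$, let $\kappa_\varrho\in\mathcal K_\nu$ have the density

$$S(\omega)=S_\nu(\omega)\Big(1+\varrho\cos\frac{|\omega|^2}{j^2\,2^j}\Big)\qquad\text{for }2^j\le|\omega|<2^{j+1},\ j\ge1,\tag{2}$$

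and $S=S_\nu$ for $|\omega|<2$. Every Gram matrix of $\kappa_\varrho$ lies between $1-\varrho$ and $1+\varrho$ times that of the Matérn kernel.

**Skewed noise of constant variance.** Let $|\eta|$ take the values $(t_1,t_2,t_3)=(\frac1{32},\frac18,\frac12)$ with positive probabilities $p_1,p_2,p_3$. We choose these so that $\lambda:=\mathbb E\eta^2$ equals $\exp(\mathbb E\log\eta^2+1.27)$, which calibrates step 3 exactly. This is possible because $\log\mathbb E\eta^2-\mathbb E\log\eta^2$ is continuous in $p$, vanishes at $(1,0,0)$ and exceeds $2$ at $(\frac12,0,\frac12)$.

For a continuous *skew function* $\varsigma:\mathcal Z\to[-1,1]$, set

$$\mathbb P(\eta=\pm t_k\mid z)=\frac{p_k}2\pm\frac{\min_jp_j}{9}\,\varsigma(z)\,v_k,\qquad (v_1,v_2,v_3)=(1,-\tfrac{17}4,1).\tag{3}$$

The law of $|\eta|$ does not depend on $z$. Since $\sum v_kt_k=\sum v_k/t_k=0$ and $\sum v_kt_k\log t_k>0$, there is a constant $c_0>0$ with

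$$\mathbb E[\eta\mid z]=\mathbb E[\eta^{-1}\mid z]=0,\qquad \mathbb E[\eta\log\eta^2\mid z]=c_0\,\varsigma(z).\tag{4}$$

## 4 Divergence in function space

Throughout, $\nu>0$, $d\ge1$ and $\varrho\in(0,\frac12)$ are arbitrary, and $C$ does not depend on $n$. Define

$$\xi(\zeta,\alpha)=\min\Big\{(1-\zeta)\theta,\ \tfrac12+\alpha-(1-\zeta)\psi\Big\}.\tag{5}$$

Since $2\theta+\psi=1$, the exponent $\xi(\zeta,0)$ equals the known exponent (1).

**Theorem 1 (Variances assigned on collection).** *Let $\zeta\in[0,1)$ and $\alpha\in[0,\frac12)$.*

*(a) For every $\kappa\in\mathcal K_\nu$, every $Q\in\mathcal H_\kappa$ and every predictable rule of accuracy $\alpha$, with probability tending to one,*

$$\|\mu^a-Q\|_\infty\le n^{-\xi(\zeta,\alpha)}\log^Cn.$$

*(b) Let $\kappa=\kappa_\varrho$, let the noise be $\pm\frac14$ with equal probabilities, and let $\lambda=\frac1{16}$ be its variance. There are a $Q\in\mathcal H_\kappa$ and a predictable rule of accuracy $\alpha$, with $\lambda_i\to\lambda$, such that almost surely*

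$$\|\mu^a-Q\|_\infty\ge n^{-\xi(\zeta,\alpha)}\log^{-C}n\quad\text{for infinitely many }n.$$

*If the second term of (5) is strictly the smaller one, we can take $Q\equiv\frac12$.*

With $\alpha=0$, the exponent (1) cannot be improved for any $\zeta$ under the hypotheses that yield it. In particular, no schedule $n^\zeta$ guarantees an exponent above $\nu/(2\nu+2d)$. Without a schedule the error can be unbounded when $d>2\nu$. The exponent $\theta$ of a constant variance is then guaranteed only for $\alpha\ge\psi/2$, an accuracy that approaches $n^{-1/2}$ as $d$ grows.

The rule in Theorem 1(b) is chosen adversarially. The next theorem concerns the estimator that HGPQ uses.

**Theorem 2 (Re-estimated variances).** *Let $\zeta=0$ and $Q\equiv\frac12$, let the noise follow (3), and let the variances be those of Algorithm 1.*

*(a) For every $\kappa\in\mathcal K_\nu$ and every skew function, with probability tending to one,*

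$$\Big(\frac1n\sum_{i\le n}(\lambda_i-\lambda)^2\Big)^{1/2}\le n^{-\theta}\log^Cn,\qquad \|\mu^a-Q\|_\infty\le n^{-\min\{\theta,\,2\theta-\psi/2\}}\log^Cn .$$

*(b) Let $\kappa=\kappa_\varrho$, $d>2\nu$ and $d\neq4\nu$. There is a skew function such that almost surely, for all large $n$ of the form $2^l$,*

$$\|\mu^a-Q\|_\infty\ge n^{-(2\theta-\psi/2)}\log^{-C}n.$$

*In particular, the error tends to infinity along these $n$ if $d>4\nu$.*

The exponent in (a) is $\xi(0,\theta)$. In the range of (b), the estimator is therefore as harmful as the worst predictable rule of accuracy $\theta$. On the same data, $\mu^0$ has error at most $n^{-\theta}\log^Cn$ in every dimension (Lemma 4). Table 1 compares the three cases, and the proofs are in Appendix A.

**Table 1.** The kernel $\kappa_\varrho$ with $\nu=5/2$ and no schedule. The uniform error is $n^{-\text{exponent}}$ up to logarithms.

| Variances | Exponent | Error can be unbounded |
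|---|---|---|
| Constant (upper bound) | $5/(10+2d)$ | never |
| Algorithm 1 with noise (3); lower bound for $d\ge6$, $d\ne10$ | $\min\{5,10-d\}/(10+2d)$ | $d\ge11$ |
| Worst predictable rule of accuracy $0$ | $(5-d)/(10+2d)$ | $d\ge6$ |

## 5 Conclusion

The loss in the known bound for HGPQ can arise without adaptive exploration or bootstrapping. It is enough that the variances depend on the targets, even when they are predictable and consistent. HGPQ's own estimator shows the same effect, with the critical dimension doubled.

We do not settle the rate for the Matérn kernel itself. Our theorems show that a better bound for it must use more than the size of its spectral density. The results are asymptotic, hold the hyperparameters fixed, and concern the uniform error rather than the return of the greedy policy. Convergence at the critical dimensions $d=2\nu$ and $d=4\nu$ is left open.

## Appendix A Proofs

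The argument has three parts. Appendix A.2 writes the effect of reweighting as a weighted sum over the data. Appendix A.3 shows that $\kappa_\varrho$ spreads a fixed share of the squared weights almost evenly over the cube. Appendices A.4 and A.5 align the biases with these weights.

### A.1 Notation and standard tools

**Scales.** Throughout, $n$ is large and

$$h=(\chi/n)^{1/(2s)},\qquad D=h^{-d},\qquad\varepsilon=\sqrt{D/n}.$$

Then $\varepsilon\sqrt\chi=h^\nu=n^{-(1-\zeta)\theta}$ and $\varepsilon\sqrt D=n^{(1-\zeta)\psi-1/2}$.

**Conventions.** The letters $c$ and $C$ denote positive constants that depend neither on $n$ nor on the skew function. We write $U\lesssim V$ if $\mathbb P(|U|>V\log^Cn)\le C/\log^2n$. By Markov's inequality, this follows from $\mathbb E|U|\le V$ or $\mathbb EU^2\le V^2$, and also from the same bounds conditional on the pairs. The norms $\|\cdot\|_p$ are those of $L^p(\mathcal Z)$, and $|\cdot|_p$ are the unnormalised norms of vectors. For a function $u$ we write $\mathbf u=(u(z_i))_{i\le n}$, and $\odot$ is the entrywise product.

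**(T1) Sobolev inequalities.** Let $[u]$ be the Hölder seminorm of order $\nu_0=\min\{\nu,1\}/2$. For all $h'>0$,

$$\|u\|_\infty+h'^{\,\nu_0}[u]\le Ch'^{-d/2}\big(\|u\|_2+h'^{\,s}\|u\|_\kappa\big),\qquad \|u^2\|_\kappa\le C\|u\|_\infty\|u\|_\kappa .$$

These are the dilated Sobolev embedding and the product estimate on $\mathbb R^d$ (Bahouri et al., 2011, Chapter 2). They pass to the cube by an extension operator bounded on $L^2$, $L^\infty$ and $H^s$ (Stein, 1970, Chapter VI).

**(T2) Sample covariances** (Oliveira, 2010, Lemma 1). Let $Y_i$ be i.i.d. vectors with $\|Y_i\|\le A$ and $\|\mathbb E\,Y_1\otimes Y_1\|\le1$. For $t\le1$,

$$\mathbb P\Big(\Big\|\frac1n\sum_i Y_i\otimes Y_i-\mathbb E\,Y_1\otimes Y_1\Big\|>t\Big)\le(2n)^2e^{-cnt^2/A^2}.$$

The bound is free of the dimension, so it holds in a separable Hilbert space.

**(T3) Bilinear forms.** Let $(x_i,x'_i)$ be independent pairs of bounded centred variables, and let $A_{ij}$ lie in a Hilbert space. Then $\sum A_{ij}x_ix_j'$ has mean $\sum A_{ii}\mathbb E x_ix'_i$ and variance at most $C\sum\|A_{ij}\|^2$. Indeed, terms with different index sets $\{i,j\}$ are uncorrelated.

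**(T4) Random amplitudes.** Let $U_l$ be independent and uniform on $[0,l^{-2}]$. If, given everything else, $Y$ is affine in $U_l$ with slope at least $A$ in absolute value, then $\mathbb P(|Y|\le Al^{-4})\le2l^{-2}$.

### A.2 The posterior norm

Let $\kappa\in\mathcal K_\nu$. On $\mathcal H_\kappa$ define

$$\langle u,v\rangle_n=\chi\lambda\langle u,v\rangle_\kappa+\sum_i u(z_i)v(z_i),\qquad \langle u,v\rangle_*=\chi\lambda\langle u,v\rangle_\kappa+n\int_{\mathcal Z}uv .$$

Let $k_z$ and $k_z^*$ represent evaluation at $z$ in these inner products, and let $H_{ij}=k_{z_i}(z_j)$. For $x\in\mathbb R^n$,

$$|x|_H:=(x^\top Hx)^{1/2}=\Big\|\sum_i x_ik_{z_i}\Big\|_n=\sup_{\|u\|_n\le1}x^\top\mathbf u\le|x|_2,$$

so $0\preceq H\preceq I$.

**Lemma 3 (Posterior norm).** *With probability at least $1-n^{-2}$, for all $u,v\in\mathcal H_\kappa$ and $z,z'\in\mathcal Z$:*

*(a) $|\langle u,v\rangle_n-\langle u,v\rangle_*|\le\varepsilon\log n\,\|u\|_*\|v\|_*$.*

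*(b) $\|u\|_\infty+h^{\nu_0}[u]\le C\varepsilon\|u\|_n$.*

*(c) $|k_z(z')|\le C\varepsilon^2$, and $k_z(z')\ge c\varepsilon^2$ if $|z-z'|\le c_1h$, for a constant $c_1>0$.*

*(d) $\chi\lambda\|k_z\|_\kappa^2\ge c\varepsilon^2$.*

*Parts (b) to (d) hold deterministically for $\|\cdot\|_*$ and $k^*_z$.*

Lemma 3 identifies $h$ as the resolution of the GP and $\varepsilon$ as its noise level.

*Proof.* With $h'=h$, (T1) is (b) for $\|\cdot\|_*$, so $\|k_z^*\|_*\le C\varepsilon$. Applying (T2) to $Y_i=\sqrt n\,k^*_{z_i}$ with $t=\varepsilon\log n$ gives (a). The two squared norms then agree within a factor of two, which gives (b).

Hence $\|k_z\|_n\le C\varepsilon$, $\|k_z\|_\infty\le C\varepsilon^2$ and $[k_z]\le C\varepsilon^2h^{-\nu_0}$. A smooth bump $u$ of height one and width $h$ at $z$ has $\|u\|_*^2\le Cnh^d$. So $k_z(z)\ge u(z)^2/\|u\|_n^2\ge c\varepsilon^2$, and the Hölder bound completes (c).

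For (d), (T1) with $h'=Ah$ gives

$$c\varepsilon^2\le CA^{-d/2}\varepsilon^2+CA^\nu\varepsilon\sqrt\chi\,\|k_z\|_\kappa,$$

and we take $A$ to be a large constant. The same arguments apply to $k_z^*$. ∎

We work on this event from now on. Since $H_{ii}=\chi\lambda\|k_{z_i}\|_\kappa^2+\sum_jH_{ij}^2$,

$$\sum_jH_{ij}^2\le H_{ii}\le C\varepsilon^2,\qquad H_{ii}-\sum_jH_{ij}^2\ge c\varepsilon^2,\qquad \operatorname{tr}H\le CD.\tag{6}$$

Suppose that $\langle\hat g,u\rangle_n=\langle g,u\rangle_*$ for all $u$. Then $\langle\hat g-g,u\rangle_n=\langle g,u\rangle_*-\langle g,u\rangle_n$, and part (a) with $u=\hat g-g$ gives

$$\|\hat g-g\|_*\le2\varepsilon\log n\,\|g\|_*.\tag{7}$$

**Lemma 4 (Reweighting).** *Let $1+a_i\in[c,C]$ for all $i$. Put $\Delta=\mu^a-\mu^0$ and $r_i=y_i-\mu^0(z_i)$.*

*(a) If the $x_i$ are bounded, and independent and centred given the pairs, then $u=\sum x_ik_{z_i}$ satisfies $\|u\|_\infty\lesssim\varepsilon$ and $\|u\|_n\lesssim\sqrt D$.*

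*(b) $\mu^0-Q=\sum\eta_ik_{z_i}+b$, where $\langle b,u\rangle_n=-\chi\lambda\langle Q,u\rangle_\kappa$ for all $u$. Hence $\|b\|_n\le C\sqrt\chi$, $r=\eta-H\eta-\mathbf b$ and $\|\mu^0-Q\|_\infty\lesssim h^\nu$.*

*(c) $\langle\Delta,u\rangle_n=\sum a_i(r_i-\Delta(z_i))u(z_i)$ for all $u$, and $\|\Delta\|_n\le C|a\odot r|_H$.*

*(d) If $a$ is predictable and $|a_i|\le\bar a_i$ with $\bar a$ deterministic, then $\|\Delta\|_n\lesssim\varepsilon|\bar a|_2+\sqrt\chi$, with constants independent of $\bar a$.*

Lemma 4 gives the rate for a constant variance and isolates the effect of the weights.

*Proof.* For (a), $u(z)=\sum x_ik_z(z_i)$ and $\sum k_z(z_i)^2\le C\varepsilon^2$. Hoeffding's inequality bounds $u$ on a grid of polynomial size. Lemma 3(b), with $\|u\|_n\le C\sqrt n$, extends the bound to the cube. The conditional mean of $\|u\|_n^2$ is at most $C\operatorname{tr}H$.

The normal equations are

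$$\chi\lambda\langle\mu^a,u\rangle_\kappa=\sum_i(1+a_i)(y_i-\mu^a(z_i))u(z_i).$$

The case $a=0$ gives (b), and subtracting it gives the identity in (c). With $u=\Delta$, that identity yields

$$c\|\Delta\|_n^2\le\|\Delta\|_n^2+\sum_i a_i\Delta(z_i)^2\le|a\odot r|_H\|\Delta\|_n.$$

For (d), $|a\odot r|_H\le|a\odot\eta|_H+|\bar a|_2|H\eta|_\infty+C\|b\|_n$. The first term is at most $2\|\sum a_i\eta_ik^*_{z_i}\|_*$. This sum is a martingale in the order of the episodes, with second moment at most $C\varepsilon^2|\bar a|_2^2$. Parts (a) and (b) bound the other terms. ∎

### A.3 Weights of the oscillating kernel

For a function $\phi$ with $\|\phi\|_1\le C$, let $w_i=\int_{\mathcal Z}\phi\,k_{z_i}$. Lemmas 3 and 4(c) give $|w|_2\le C\varepsilon$, $|w|_\infty\le C\varepsilon^2$ and

$$\sum_iw_ia_i\big(r_i-\Delta(z_i)\big)=\int_{\mathcal Z}\phi\Delta,\qquad\Big|\int_{\mathcal Z}\phi\Delta\Big|\le C\|\Delta\|_\infty.\tag{8}$$

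**Lemma 5 (Spread weights).** *Let $\kappa=\kappa_\varrho$. For every large $n$ there are deterministic continuous functions $\phi$ and $g_1$ with*

$$\|\phi\|_1\le C,\qquad\|g_1\|_\infty\le C\sqrt D\log^dn,\qquad\|g_1\|_2^2\ge cD,$$

*such that $w=w^{\rm loc}+w^{\rm far}+w^{\rm rem}$. The three parts depend only on the pairs and satisfy*

$$|w^{\rm loc}|_1\lesssim1,\qquad w^{\rm far}=\mathbf g_1/n,\qquad|w^{\rm rem}|_2\lesssim\varepsilon^2.$$

*Moreover, $\sum_{i>n/2}(w_i^{\rm far})^2\ge c\varepsilon^2$ with probability at least $1-n^{-2}$.*

Lemma 5 supplies the factor $\sqrt D$ in both lower bounds.

*Proof.* We compute the population weights on $\mathbb R^d$ and then transfer them to the cube and to the sample.

*Whole space.* Choose $\Omega=2^j\in(\frac1{2h},\frac1h]$, and put $t=j^{-2}\Omega^{-1}$ and $\tau=\lambda h^{2s}=\chi\lambda/n$. Fix a nonzero smooth real radial function $\varphi$ supported in $1<|x|<2$. Let $\phi$ have Fourier transform $\varphi(\omega/\Omega)$, so that its $L^1(\mathbb R^d)$ norm is a constant. Let $G$ have Fourier transform $\varphi(\omega/\Omega)S/(S+\tau)$, so that $\tau G+\kappa*G=\kappa*\phi$.

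On $1\le|x|\le2$, the function $p(x)=S_\nu(\Omega x)/\tau$ lies in $[c,C]$ and has bounded derivatives of each order, uniformly in $n$. By (2) and the Poisson kernel formula, at $\omega=\Omega x$,

$$\frac S{S+\tau}=1-\frac1{1+p+\varrho p\cos(t|\omega|^2)}=\sum_{m\in\mathbb Z}F_m(x)e^{imt|\omega|^2},\qquad F_m=\mathbf 1_{m=0}-\frac{(-\beta)^{|m|}}{\sqrt{(1+p)^2-\varrho^2p^2}},$$

where

$$\beta=\frac{\varrho p}{1+p+\sqrt{(1+p)^2-\varrho^2p^2}}\in[c,\varrho].$$

Thus $|F_1|\ge c$, and $\|\varphi F_m\|_{C^A}\le C_Ae^{-c|m|}$ for each $A$. Accordingly $G=\sum G_m$, with

$$G_m(z)=\frac{\Omega^d}{(2\pi)^d}\int\varphi(x)F_m(x)\,e^{i\Omega(z\cdot x+mj^{-2}|x|^2)}\,dx .$$

Put $g_1=\sum_{m\ne0}G_m$, which is real. We need four estimates.

1. By scaling, $\|G_0\|_{L^1(\mathbb R^d)}\le C$.
2. The multiplier $e^{imt|\omega|^2}$ maps $L^1$ to $L^\infty$ with norm $(4\pi|m|t)^{-d/2}$. Hence $\|g_1\|_\infty\le Ct^{-d/2}\le C\sqrt D\log^dn$.
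3. By Plancherel's theorem, $\|g_1\|^2_{L^2(\mathbb R^d)}=(2\pi)^{-d}\Omega^d\big(\sum_{m\ne0}\int\varphi^2F_m^2+o(1)\big)\ge cD$. The cross terms tend to zero by one integration by parts, because $\Omega j^{-2}\to\infty$.
4. For $|z|\ge\frac12$ and $|m|\le j^{3/2}$, the phase $z\cdot x+mj^{-2}|x|^2$ has gradient of length at least $|z|/2$. Repeated integration by parts gives $|G_m(z)|\le C_Ae^{-c|m|}\Omega^d(\Omega|z|)^{-A}$. The terms with $|m|>j^{3/2}$ have total $L^2$ norm at most $C\Omega^{d/2}e^{-cj^{3/2}}$.

By the last estimate, $G$ and $g_1$ have $L^2$ norms outside $\mathcal Z$ that decay faster than any power of $n$. The same holds for $\phi$, a dilated Schwartz function. In particular $\|g_1\|_2^2\ge cD$.

*The cube.* Define $g$ by $\langle g,u\rangle_*=n\int_{\mathcal Z}\phi u$ for all $u$. Let $\mathsf K$ be the integral operator of $\kappa$ on $L^2(\mathcal Z)$. Taking $u=\kappa(\cdot,z)$ gives $(\tau+\mathsf K)g=\mathsf K\phi$, so on $\mathcal Z$

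$$(\tau+\mathsf K)(g-G)=\kappa*\big((G-\phi)\mathbf 1_{\mathcal Z^c}\big).$$

Since $\mathsf K\succeq0$, $S$ is bounded and $\tau\ge c/n$, we obtain $\|g-G\|_2\le1/n$.

*The sample.* Define $\hat g$ by $\langle\hat g,u\rangle_n=n\int_{\mathcal Z}\phi u$, so that $w=\hat{\mathbf g}/n$. Put $w^{\rm loc}=\mathbf G_0/n$ and $w^{\rm rem}=(\hat{\mathbf g}-\mathbf G)/n$. Since $\|g\|_*\le Cn\varepsilon$, (7) gives $|\hat{\mathbf g}-\mathbf g|_2/n\le C\varepsilon^2\log n$. Markov's inequality gives $|\mathbf g-\mathbf G|_2/n\lesssim n^{-3/2}\le\varepsilon^2$ and $|w^{\rm loc}|_1\lesssim1$. The last claim is Hoeffding's inequality for the variables $g_1(z_i)^2/D$, which have mean at least $c$ and are at most $C\log^{2d}n$. ∎

We write $f=g_1/\|g_1\|_\infty$, and $f_n$ when the dependence on $n$ matters.

### A.4 Proof of Theorem 1

**Upper bound.** Apply Lemma 4(d) with $|\bar a|_2\le Cn^{1/2-\alpha}$, followed by Lemmas 3(b) and 4(b). This gives $\|\mu^a-Q\|_\infty\lesssim n^{-\alpha}\varepsilon\sqrt D+h^\nu$, which is part (a).

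**Lower bound when the first term of (5) is the minimum.** Take $a=0$. For $n=2^l$, let $u_l=k_0^*/\|k_0^*\|_\kappa$, where $0$ is the centre of the cube. Let $Q=\frac12+c\sum_lU_lu_l$, with the amplitudes of (T4), the sum over large $l$, and $c$ so small that $Q\in[\frac14,\frac34]$. By Lemma 4(b),

$$\mu^0(0)-Q(0)=\sum_i\eta_ik_0(z_i)-\chi\lambda\langle Q,k_0\rangle_\kappa .$$

This is affine in $U_l$ with slope $-c\chi\lambda\langle u_l,k_0\rangle_\kappa$. Lemma 3(d) and (7) give

$$\chi\lambda\langle u_l,k_0\rangle_\kappa\ge\chi\lambda\|k_0^*\|_\kappa-\sqrt{\chi\lambda}\,\|k_0-k_0^*\|_*\ge c\sqrt\chi\,\varepsilon=ch^\nu.$$

By (T4), the error is at least $ch^\nu l^{-4}$ except with probability $Cl^{-2}$. The Borel–Cantelli lemma and Fubini's theorem provide a fixed $Q$ for which this holds almost surely for all large $l$.

**Lower bound in the remaining case.** Now $h^\nu\le n^{-c}\,n^{-\alpha}\varepsilon\sqrt D$, and we take $Q\equiv\frac12$.

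*The rule.* Let $n_1$ be a large even number and $n_{l+1}=2^{n_l}$. For $n=n_l$, partition $\mathcal Z$ into equal cubic cells $B$ of diameter between $c_1h/2$ and $c_1h$. Let $T_B$ be the sum of $\eta_j=y_j-\frac12$ over the episodes $j\le n/2$ with $z_j\in B$, and let $N_B$ be their number. With $\operatorname{sgn}0=0$ and a constant $P\ge1$ to be chosen, set

$$a_i=-\delta f_n(z_i)\operatorname{sgn}T_B\quad\text{for }n/2<i\le n\text{ and }z_i\in B,\qquad \delta=n^{-\alpha}\log^{-P}n.$$

Set $a_i=0$ outside these blocks. The rule is predictable, has accuracy $\alpha$ and satisfies $a_i\to0$.

*Small terms.* Fix $n=n_l$. The exponents hidden in $\lesssim$ below do not depend on $P$. Earlier blocks occupy only episodes $i\le\log_2n$, so they contribute $\lesssim\varepsilon^2(1+\|\Delta\|_\infty)$ to the sum in (8). Lemma 4(d) gives $\|\Delta\|_n\lesssim\delta\sqrt D+\sqrt\chi$.

In the current block, $r_i-\Delta(z_i)=\eta_i-b(z_i)-\Delta(z_i)-(H\eta)_i$. The first three terms contribute

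$$\sum_{i>n/2}w_ia_i\eta_i\lesssim\varepsilon,\qquad\sum_{i>n/2}w_ia_ib(z_i)\lesssim h^\nu,\qquad\sum_{i>n/2}w_ia_i\Delta(z_i)\lesssim\delta^2\varepsilon\sqrt D+h^\nu.$$

The first bound is a conditional second moment, since these $a_i$ involve only the noise of episodes $j\le n/2$. The other two follow from the Cauchy–Schwarz inequality.

*Main term.* The fourth term contributes $\delta Y$, where

$$Y=\sum_B\operatorname{sgn}T_B\sum_jA_{Bj}\eta_j,\qquad A_{Bj}=\sum_{i>n/2,\ z_i\in B}w_if(z_i)H_{ij}.$$

Condition on the pairs. The noise in different cells is independent, and $\operatorname{sgn}T_B$ is centred. The orthogonality argument of (T3), with cells as indices, bounds the variance of $Y$ by $C\sum A_{Bj}^2$. Since $H\preceq I$, this is at most $C|w|_2^2\le C\varepsilon^2$.

By symmetry among the summands of $T_B$, the mean of $Y$ is $\sum_{i>n/2}w_if(z_i)\beta_i$, where

$$\beta_i=\frac{\mathbb E|T_B|}{N_B}\sum_{j\le n/2,\ z_j\in B}H_{ij}\qquad\text{for }z_i\in B.$$

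By Chernoff's bound, all $N_B$ lie in $[c\varepsilon^{-2},C\varepsilon^{-2}]$ with probability at least $1-n^{-2}$. Khintchine's inequality and Lemma 3(c) then give $c\varepsilon\le\beta_i\le C\varepsilon$. By Lemma 5, $w^{\rm loc}$ and $w^{\rm rem}$ contribute $\lesssim\varepsilon+\varepsilon^2\sqrt D$ to the mean, while $w^{\rm far}$ contributes

$$\frac n{\|g_1\|_\infty}\sum_{i>n/2}(w_i^{\rm far})^2\beta_i\ge\frac{c\,\varepsilon\sqrt D}{\log^dn}.$$

*Conclusion.* Except with probability $C/\log^2n$, (8) now gives

$$C\|\Delta\|_\infty\ge\delta\varepsilon\sqrt D\Big(\frac c{\log^dn}-(\delta+\varepsilon)\log^{C_2}n\Big)-h^\nu\log^{C_2}n,$$

with $C_2$ independent of $P$. Take $P=C_2+d+1$. Since $h^\nu$ is polynomially smaller than $\delta\varepsilon\sqrt D$, we get $\|\Delta\|_\infty\ge c\,\delta\varepsilon\sqrt D/\log^dn$. By Lemma 4(b), the same bound holds for $\|\mu^a-Q\|_\infty$. The failure probabilities are summable along $(n_l)$, which proves part (b). ∎

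### A.5 Proof of Theorem 2

Here $\chi=1$ and $\varepsilon=n^{-\theta}$. Put $M=1+\varepsilon\sqrt D$, so that $\varepsilon^2\sqrt n\le M\le2\sqrt D$.

Let $k'_z$ and $H'$ be the objects of Appendix A.2 for $\kappa'$ and $\lambda'$. The two posterior norms are equivalent uniformly in $n$, so $cH\preceq H'\preceq CH$. Lemma 4(a,b) and the upper bounds in (6) also hold for the second GP. Put

$$m_0=\log\lambda-1.27,\qquad x_i=\log\eta_i^2-m_0,\qquad X=\sum_ix_ik'_{z_i}.$$

The $x_i$ are bounded and centred, so $\|X\|_\infty\lesssim\varepsilon$ and $\|X\|_n\lesssim\sqrt D$. Moreover, with $\eta^{-1}=(1/\eta_i)_i$,

$$|\eta^{-1}\odot H\eta|_H\lesssim M,\qquad|\eta\odot\mathbf X|_H\lesssim M.\tag{9}$$

To see this, use (4) and apply (T3) with $A_{ij}=H_{ij}k_{z_i}$ or $A_{ij}=H'_{ij}k_{z_i}$. By (6), the mean has norm at most $C\varepsilon^2\sqrt n$ and the variance is at most $C\varepsilon^2D$.

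**Lemma 6 (One round).** *Suppose that a round of Algorithm 1 starts from $\tilde a$ with $|\tilde a|_2\lesssim\sqrt D$ and $\|\mu^{\tilde a}-\mu^0\|_n\lesssim M$. Then its output $a$ satisfies the same two bounds. Moreover $a=-\mathbf X+a^\sharp$, where $|a^\sharp|_2\lesssim M$ and*

$$a_i^\sharp=W(z_i)+H_{ii}+E_i,\qquad|E_i|\le C\min\{R(z_i)^2,|R(z_i)|\}+E_i',\tag{10}$$

*with $R,W\in\mathcal H_\kappa$, $\|R\|_n+\|W\|_n\lesssim M$ and $|E'|_2\lesssim\varepsilon M$.*

Lemma 6 shows that every round has the same leading term $-\mathbf X$.

*Proof.* We expand the three steps of the round in turn.

*Step 1.* Let $\tilde k_z$ represent evaluation at $z$ in the inner product

$$\langle u,v\rangle_{\tilde a}=\langle u,v\rangle_n+\sum_j\tilde a_ju(z_j)v(z_j),$$

whose norm is equivalent to $\|\cdot\|_n$. Put $\upsilon_i=(1+\tilde a_i)\tilde k_{z_i}(z_i)\le C\varepsilon^2$. The leave-one-out formulas (Rasmussen and Williams, 2006, Section 5.4.2) read

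$$e_i=\frac{y_i-\mu^{\tilde a}(z_i)}{1-\upsilon_i},\qquad\sigma_{-i}^2=\frac{\lambda\tilde k_{z_i}(z_i)}{1-\upsilon_i}.$$

The vector of numerators of $e$ has norm at most $C\sqrt n$. With the hypothesis and Lemma 4(b), this gives $|e-(\eta-H\eta)|_2\lesssim M$.

Next, $\langle\tilde k_z-k_z,u\rangle_{\tilde a}=-\sum_j\tilde a_jk_z(z_j)u(z_j)$ for all $u$. Taking $u=\tilde k_z-k_z$ and $u=k_z$ gives

$$|\tilde k_z(z)-k_z(z)|=\Big|\|\tilde k_z-k_z\|_{\tilde a}^2-\sum_j\tilde a_jk_z(z_j)^2\Big|\le C\sum_j|\tilde a_j|\,k_z(z_j)^2 .$$

By (6), the symmetric matrix $H\odot H$ has row sums, and hence norm, at most $C\varepsilon^2$. Therefore $\sigma_{-i}^2/\lambda=H_{ii}+\tau_i$ with $|\tau|_2\le C\varepsilon^2|\tilde a|_2+C\varepsilon^4\sqrt n\lesssim\varepsilon M$.

*Step 2.* The map $e\mapsto\log\max\{e^2,2^{-12}\}$ is Lipschitz, $|\eta_i|\ge\frac1{32}$ and $|H\eta|_\infty\lesssim\varepsilon$. A Taylor expansion gives

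$$L=m_0\mathbf 1+x-2\,\eta^{-1}\odot H\eta+\iota,\qquad|\iota|_2\lesssim M.$$

Now $\hat m=\sum L_ik'_{z_i}$. By Lemma 4(b), $\sum m_0k'_{z_i}$ differs from the constant $m_0$ by at most $C$ in $\|\cdot\|_n$. With (9) we obtain $\hat m=m_0+X+R$, where $\|R\|_n\lesssim M$.

*Step 3.* The output is $a_i=\Psi\big(X(z_i)+R(z_i),\,H_{ii}+\tau_i\big)$, where $1+\Psi(u,v)$ is $\lambda$ divided by the clipped value of $\lambda(e^u-v)$. The function $\Psi$ is bounded and is Lipschitz in $v$. Near the origin,

$$\Psi(u,v)=-u+\tfrac12u^2+v+O(|u|^3+|uv|+v^2).$$

Put $W=\frac12X^2-R$. By (T1), $\|W\|_n\le C\|X\|_\infty\|X\|_n+\|R\|_n\lesssim M$.

If $|R(z_i)|$ is below a small constant, the expansion gives (10) with

$$E_i'=C\big(|\tau_i|+|X|^3+|XR|+\varepsilon^2|X|+\varepsilon^2|R|+\varepsilon^4\big),$$

where the functions are evaluated at $z_i$. This vector has norm $\lesssim\varepsilon M$. Otherwise $|E_i|\le C|R(z_i)|$ because $\Psi$ is bounded, and (10) again holds.

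It follows that $|a^\sharp|_2\lesssim M$ and $|a|_2\lesssim\varepsilon\sqrt n+M\lesssim\sqrt D$. Finally, Lemma 4 and (9) give

$$\|\mu^a-\mu^0\|_n\le C\big(|\eta\odot\mathbf X|_H+\|X\|_\infty|H\eta+\mathbf b|_2+|a^\sharp|_2|r|_\infty\big)\lesssim M.\qquad∎$$

**Upper bound.** The hypotheses of Lemma 6 hold for $\tilde a=0$, so its conclusions hold after any fixed number of rounds. The bound $|a|_2\lesssim\sqrt D$ is the first claim of part (a). The second follows from Lemma 4(b) and $\|\Delta\|_\infty\le C\varepsilon\|\Delta\|_n\lesssim\varepsilon+\varepsilon^2\sqrt D$.

**Lower bound.** Let $\kappa=\kappa_\varrho$ and $d>2\nu$. Then $M$ grows polynomially, and $\varepsilon M$ is of order $\varepsilon^2\sqrt D=n^{-(2\theta-\psi/2)}$. Call a quantity *negligible* if it is $\lesssim n^{-c}\varepsilon M$. We reduce the sum in (8) to one bilinear form in the noise and then choose its mean.

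*The terms containing $\Delta$.* Lemmas 5 and 6 give

$$\Big|\sum_iw_ia_i\Delta(z_i)\Big|\le C|w^{\rm loc}|_1\|\Delta\|_\infty+\big(|w^{\rm far}|_\infty|a|_2+C|w^{\rm rem}|_2\big)\|\Delta\|_n\lesssim\|\Delta\|_\infty+\varepsilon^2M.\tag{11}$$

*The local weights.* If $d<4\nu$, let $v=w$. If $d>4\nu$, let $v=w-w^{\rm loc}$. In the second case $\varepsilon M$ grows polynomially, so the omitted sum $\sum w^{\rm loc}_ia_ir_i\lesssim1$ is negligible. In both cases $|v|_2\lesssim\varepsilon$ and

$$\sum_iv_ia_ir_i=Y+\sum_iv_iX(z_i)b(z_i)-\sum_iv_ia_i^\sharp(H\eta+\mathbf b)_i+\sum_iv_i\eta_ia_i^\sharp,$$

where

$$Y=-x^\top H'\operatorname{diag}(v)(I-H)\eta.$$

*The remainder sums.* By the Cauchy–Schwarz inequality, the first two sums after $Y$ are $\lesssim\varepsilon^2$ and $\lesssim\varepsilon^2M$. We split the last sum by (10).

- By (6), $|v\odot\eta|_H^2$ has conditional mean at most $C\varepsilon^2|v|_2^2$. Hence $|\sum v_i\eta_iW(z_i)|\le\|W\|_n|v\odot\eta|_H\lesssim\varepsilon^2M$.
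- A conditional second moment gives $\sum v_i\eta_iH_{ii}\lesssim\varepsilon^3$.
- The Cauchy–Schwarz inequality gives $\sum|v_i|E_i'\lesssim\varepsilon^2M$.
- In $\sum|v_i|\min\{R(z_i)^2,|R(z_i)|\}$, the part $w^{\rm far}$ contributes $\lesssim M^2\sqrt D/n\lesssim\varepsilon^3M$, and $w^{\rm rem}$ contributes $\lesssim\varepsilon^2M$. The part $w^{\rm loc}$ is present only if $d<4\nu$. It contributes $\lesssim\|R\|_\infty^2\lesssim(\varepsilon M)^2$, and in that case $\varepsilon M$ decays polynomially.

All of these are negligible.

*The main term.* The matrix that defines $Y$ has Frobenius norm at most $C\varepsilon|v|_2\lesssim\varepsilon^2$. Its diagonal is the vector $Nv$, where $N=H'\odot(I-H)$. By (T3) and (4), $Y$ differs by a negligible amount from its conditional mean

$$-c_0\,\boldsymbol\varsigma^\top Nv.$$

By the Schur product theorem, $c\,H\odot(I-H)\preceq N\preceq H'\odot I$. For every vector $\mathbf u$, the inequality $u_iu_j\le(u_i^2+u_j^2)/2$ and (6) give

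$$\mathbf u^\top\big(H\odot(I-H)\big)\mathbf u\ge\sum_iu_i^2\Big(H_{ii}-\sum_jH_{ij}^2\Big)\ge c\varepsilon^2|\mathbf u|_2^2.$$

Thus $c\varepsilon^2I\preceq N\preceq C\varepsilon^2I$. The absolute row sums of $N$ are also at most $C\varepsilon^2$, by (6) and the Cauchy–Schwarz inequality. Lemma 5 now gives

$$\mathbf f^\top Nw^{\rm far}=\frac n{\|g_1\|_\infty}(w^{\rm far})^\top Nw^{\rm far}\ge\frac{c\,\varepsilon^2\sqrt D}{\log^dn},\qquad\mathbf f^\top Nw^{\rm loc}\lesssim\varepsilon^2,\qquad\mathbf f^\top Nw^{\rm rem}\lesssim\varepsilon^3\sqrt D .$$

So $\mathbf f^\top Nv\ge c\,\varepsilon M/\log^dn$, except with probability $C/\log^2n$.

*The skew function.* Let $\varsigma=\frac12\sum_lU_lf_{2^l}$, with the amplitudes of (T4) and the sum over large $l$. It is continuous and bounded by one. Fix $n=2^l$. Neither $N$ nor $v$ depends on the amplitudes, so $\boldsymbol\varsigma^\top Nv$ is affine in $U_l$ with slope $\frac12\mathbf f^\top Nv$. By (T4),

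$$|\boldsymbol\varsigma^\top Nv|\ge c\,\varepsilon M/\log^{d+4}n$$

except with probability $Cl^{-2}$.

All earlier bounds are uniform in $\varsigma$. Combining them with (8) and (11) gives $\|\Delta\|_\infty\ge\varepsilon M\log^{-C}n$, except with probability $Cl^{-2}$. Since $\|\mu^0-Q\|_\infty\lesssim\varepsilon$ is negligible, the same bound holds for $\|\mu^a-Q\|_\infty$. The Borel–Cantelli lemma and Fubini's theorem provide a fixed $\varsigma$ for which it holds almost surely for all large $l$. This proves part (b). ∎

### A.6 Hypotheses of the known bound

We check that the instances of Theorem 1 satisfy the hypotheses behind (1). The Markov property and coverage hold because the pairs are independent and uniform. With one time step, completeness says only that $Q\in\mathcal H_\kappa$. The variances are predictable and lie in $[\frac23\lambda,2\lambda]$, and the noise is bounded. Three conditions on $\kappa\in\mathcal K_\nu$ remain.

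**Local approximation with $q=\nu$.** Let $h'$ be small, and let every point of the cube be within $h'$ of a finite set $\mathcal S\subset\mathcal Z$. For each $z$ we need weights with $\sum|w_{z'}|\le C$ and

$$\Big\|\kappa(\cdot,z)-\sum_{z'\in\mathcal S}w_{z'}\kappa(\cdot,z')\Big\|_\kappa^2\le Ch'^{\,2\nu}.\tag{12}$$

Wendland (2005, Theorem 3.14) provides weights of bounded absolute sum, supported within $Ch'$ of $z$, that reproduce polynomials of any fixed degree $m$. Take $m\ge\nu$. By Taylor's theorem,

$$\Big|e^{i\omega\cdot z}-\sum_{z'} w_{z'}e^{i\omega\cdot z'}\Big|\le C\min\{1,(h'|\omega|)^{m+1}\}.$$

Integrating the square against $S$ gives (12).

**Information gain.** For every Gram matrix $K$ of $n$ points we need

$$\log\det(I+K/\lambda)\le C\max\{1,(n/\lambda)^\psi\}\log(e+n/\lambda).$$

Apply (12) with a grid. It gives $K\preceq2K_1+2K_2$, where $K_1$ has rank at most $Ch'^{-d}$ and trace at most $Cn$, and $K_2$ has trace at most $Cnh'^{\,2\nu}$. Hence

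$$\log\det(I+K/\lambda)\le Ch'^{-d}\log(e+n/\lambda)+Cnh'^{\,2\nu}/\lambda.$$

Taking $h'=\min\{c,(\lambda/n)^{1/(2s)}\}$ gives the claim.

**Covering numbers.** The unit ball of $H^s(\mathcal Z)$ has metric entropy at most $Ct^{-d/s}=Ct^{-2\psi}$ at resolution $t$ in the supremum norm (Edmunds and Triebel, 1996), as required. ∎
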